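\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\EB{\bar{\mathbb E}}
\def\bx{\mathbf x}
\def\cR{\mathcal R}
\def\cN{\mathcal N}
\def\cU{\mathcal U}
\def\tO{\widetilde O}

\begin{document}
\title[Knots and the cost of bisection]{Knots of the $\ell_1$ regularization path and the cost of the bisection method in case-control studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bunea and Barbu proposed to tune $\ell_1$ penalized logistic regression by bisecting the range of the tuning parameter until a model of every size is found. We determine how many fits this takes. The answer depends on the fine spacing of the knots, the points at which variables enter or leave the model. We let the number $M$ of variables be comparable to the sample size. We prove that, wherever the fit is well conditioned, the knots in a short interval are asymptotically independent and uniform given their number, as for a Poisson process. This holds in the bulk of the path, for dependent and non-Gaussian covariates with a smooth density, and the approximation is multiplicative. It follows that bisection uses on average at most $1.4427\approx\log_2e$ fits per knot, and that this constant is sharp when few variables leave the model. The total cost is linear in $M$. Any fixed grid needs of order $M^2$ points before the expected number of changes that it fails to separate is bounded.
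\end{abstract}
\maketitle

\section{Introduction}

In a case-control study with many candidate risk factors, a penalized logistic regression is rarely fitted only once. One fits it for many values of the tuning parameter, collects the selected models, and compares them. This paper is about the number of fits needed to collect the models.

We observe $N=2n$ independent vectors $X_1,\dots,X_N\in\RR^M$. Of these, $n$ are controls, with label $y_i=0$ and density $f_0$, and $n$ are cases, with label $y_i=1$ and density $f_1$. Let
\[
\ell(\eta)=\sum_{i=1}^N\{\log(1+e^{\eta_i})-y_i\eta_i\},\qquad \eta\in\RR^N .
\]
Extending Prentice and Pyke (1979), Bunea and Barbu (2009) showed that the $\ell_1$ penalized retrospective likelihood is optimized by minimizing
\begin{equation}\label{orig}
N^{-1}\ell\big((\delta+\beta'X_i)_{i\le N}\big)+\lambda\sum_{j=1}^M|\beta_j| .
\end{equation}
The solution is not piecewise linear in $\lambda$, and its knots have no closed form. They therefore introduced the generalized bisection method ({\bf GBM}). It fits the model at the midpoint of every interval whose endpoints give model sizes differing by more than one, and repeats on the two halves. In their simulations, a grid needed up to fifty times as many fits to do equally well.

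What does the {\bf GBM} cost, and how does its advantage grow with $M$? Counting the knots does not settle this. If they were evenly spaced, a grid would be as good as bisection. If they formed tight clusters, bisection would spend many fits on each of them. We need the local law of the knots, deep in the path, where a positive fraction of the variables is already in the model.

Earlier results on knots concern mainly least squares, and are of two kinds.

\medskip
\noindent(1) {\it Their number.} It can be exponential in $M$ (Mairal and Yu, 2012), and it is polynomial after a Gaussian perturbation of the design (Li and Singer, 2018).

\medskip
\noindent(2) {\it Their law under Gaussian noise.} Lockhart et al.\ (2014) found exponential limits for the first spacings after the true variables have entered. Closest to our work, Aza\"is and De Castro (2022) obtained the joint law of the knots of least angle regression, given the order of entry, as that of ordered Gaussian variables. There no variable leaves the model, and the knots are linear in a Gaussian response once the order and signs are fixed. Neither is true of (\ref{orig}).

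\medskip
For the logistic loss, Park and Hastie (2007) give a path following algorithm, and Ndiaye et al.\ (2019) bound the size of a grid that approximates the optimal value of the criterion. We know of no previous result on the spacing of the logistic knots or on the cost of the {\bf GBM}. For $M$ of order $n$ we show the following.

\medskip
\noindent(I) The knots in a short interval are, given their number, nearly independent and uniform. They neither repel nor attract each other, even if the covariates are dependent.

\medskip
\noindent(II) The {\bf GBM} needs $O(M)$ fits on average, and at most $1.4427$ per knot. The constant is attained when few variables leave the model.

\medskip
\noindent(III) A grid of $G\ge M$ points, however placed, fails on average to separate at least $cM^2/G$ changes of the model.

\medskip
The proof of (I) moves the columns of the design along the residual of a fit that omits them. Omitting a predictor is a standard device in this regime, see El Karoui et al.\ (2013). Two of our preliminary bounds are modelled on the estimates of Wegner (1981) and Minami (1996) for eigenvalues of random Schr\"odinger operators. The constant $\log_2e$ comes from the analysis of digital search in Knuth (1998).

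Section 2 gives the assumptions. Sections 3, 4 and 5 contain (I), (II) and (III), and Section 6 concludes. The proofs are in the Appendix.

\section{The regularization path for case-control data}

Put $x_j=N^{-1/2}(X_{ij})_{i\le N}$ for $j\ge1$ and $x_0=N^{-1/2}(1,\dots,1)'$. Call the matrix $\bx=(x_0,\dots,x_M)$ the {\it design}. With $t=\sqrt N\lambda$ and $b=\sqrt N(\delta,\beta)$, problem (\ref{orig}) becomes
\begin{equation}\label{lasso}
b(t)\in\mathop{\rm arg\,min}_b\Big\{\ell(\bx b)+t\sum_{j=1}^M|b_j|\Big\}.
\end{equation}
The fitted vector $\eta_t=\bx b(t)$ is unique. Let $p_t$ be the vector of fitted probabilities, $\rho_t=y-p_t$ the residual, and $D_t={\rm diag}(p_t(1-p_t))$. The {\it active set} is $A_t=\{j\ge1:b_j(t)\ne0\}$. If there is no minimizer at $t=0$, we put $A_0=\{1,\dots,M\}$.

A {\it knot of variable $j$} is a point $t>0$ at which $1\{j\in A_t\}$ is discontinuous. We read the path in the direction of decreasing $t$. Thus a knot is an {\it exit} if $j$ is active just above it, and an {\it entry} otherwise. Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The objects $M,f_0,f_1$ may depend on $n$, and constants may not.

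\medskip
\noindent{\it Assumption 1.} There is a constant $K_0$ such that $M\le K_0n$. The densities $f_0,f_1$ are positive and $C^2$, with $\|\nabla^2\log f_y\|\le K_0$ everywhere.

\medskip
For $K\ge1$, call the design {\it $K$-regular at $t$} if (\ref{lasso}) has a solution, $\|\bx\|\le K$, and
\[
\bx_{S_t}'D_t\,\bx_{S_t}\succeq K^{-1}I,\qquad S_t=\{0\}\cup\{j:|x_j'\rho_t|\ge t-K^{-1}\}.
\]
Denote this event by $\cR_t$. On it the solution is unique. The set $S_t$ consists of the active and nearly active variables, and is used in the same way by Bayati and Montanari (2012).

\medskip
\noindent{\it Condition H.} There are constants $K\ge1$ and $t_0\ge0$ such that $\cR=\bigcap_{t\ge t_0}\cR_t$ has probability at least $1-1/n$ for large $n$.

\medskip
To verify this condition we use light tails, and overlap of cases and controls in every direction. Write $\bar X=(1,X)$, and let $\PP^y,\EE^y$ refer to $f_y$.

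\medskip
\noindent{\it Assumption 2.} For every unit vector $u\in\RR^{M+1}$ and $y=0,1$,
\[
\EE^y e^{(u'\bar X)^2/K_0^2}\le2,\qquad \PP^0(u'\bar X\ge K_0^{-1})+\PP^1(u'\bar X\le-K_0^{-1})\ge K_0^{-1}.
\]

\begin{lemma}\label{condH}
Under Assumptions 1 and 2, Condition H holds in each of the following cases.
\begin{enumerate}
\item[(a)] $t_0=0$ and $M\le\kappa n$, where $\kappa>0$ depends only on $K_0$.
\item[(b)] $t_0>0$ is arbitrary and $\limsup M/N<1$.
\item[(c)] $t_0$ exceeds a constant depending only on $K_0$.
\end{enumerate}
\end{lemma}

\noindent{\it Remark.} Case (a) covers the entire path, and case (c) allows more variables than observations. The logistic model need not be correct. Suppose that it is, with a coefficient vector (intercept included) of bounded norm, and that $X$ has the $N(0,\Sigma)$ density $f$ in the population, where $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded. Then $\|\nabla^2\log f_y\|\le\|\Sigma^{-1}\|+\|\beta\|^2/4$. Also $f_y/f$ is bounded above, and is bounded below on a set of $f$-probability $0.9$. So both assumptions hold for $M=O(n)$. This includes the designs NOR\_IID and NOR\_CORR of Bunea and Barbu (2009).

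\section{Local distribution of the knots}

When $M$ is of order $n$, neighbouring knots are typically at distance of order $1/n$. Our main result describes intervals containing from a bounded to a polynomially large number of them.

\begin{theorem}\label{local}
There is an absolute constant $\epsilon>0$ with the following property. Let Assumption 1 hold, fix $K$, and let $n$ be large. For every interval $W=(t-h,t)$ with
\[
t\ge n^{-\epsilon},\qquad n^{-1}\le h\le n^{-1+\epsilon},
\]
there is an event $E_W$, with $\PP(\cR_t\setminus E_W)\le Cn^{-\epsilon}$, such that:
\begin{enumerate}
\item[(i)] On $E_W$, the set $B$ of variables having a knot in $W$ satisfies $|B|\le n^{1/10}$, and each of them has exactly one knot there.
\item[(ii)] Given $E_W$, the set $B$, and which of its members enter and which exit, the knots have a joint density on $W^B$ that lies between
\[
(1-n^{-1/6})\,h^{-|B|}\quad\text{and}\quad(1+n^{-1/6})\,h^{-|B|}.
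\]
\end{enumerate}
Here $C$ depends only on $K_0$ and $K$.
\end{theorem}

Thus, when $|B|$ is large, the spacings divided by their mean are close to independent exponential variables, and entries and exits occur in random order. The mean spacing depends on $f_0$, $f_1$ and $t$, and we never need to compute it. Since (ii) bounds a ratio of densities, it also applies to very rare events, such as two knots falling within $n^{-2}$ of each other. Section 5 relies on this.

\medskip
\noindent{\it Remark.} No incoherence condition is imposed, so the entry of one variable can strongly affect another. However, the bound on $\|\bx\|$ allows each variable only a few such partners, and these are unlikely to have their knots in the same short interval.

\section{The cost of the bisection method}

Fix $t_1$ with $K\sqrt N<t_1\le n$, so that $A_{t_1}=\emptyset$ on $\cR$. A {\it cell} is an interval obtained from $[t_0,t_1]$ by repeated halving. Starting from $[t_0,t_1]$, the {\bf GBM} splits a cell $[s,t]$ if $|A_s|$ and $|A_t|$ differ by at least two. Each split costs one fit, and $T$ denotes their number. We set the tolerance of the method to zero. A positive tolerance can only lower the cost.

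We also consider the variant that splits whenever $|A_s\triangle A_t|\ge2$, at a cost $T^+\ge T$. It returns a sequence of models in which neighbours differ by at most one variable.

Let $\nu$ be the total number of knots above $t_0$, and $\nu_-$ the number of exits among them. Write $\EB Z=\EE(Z1_{\cR})$.

\begin{theorem}\label{cost}
Let Assumption 1 and Condition H hold, and suppose that $\log M/\log n\to1$. Almost surely on $\cR$, both methods terminate and find a model of every size from $0$ to $|A_{t_0}|$. For large $n$ we have $cM\le\EB\nu\le Cn$ and
\begin{align*}
\EB T\le\EB T^+&\le(\log_2e+3\cdot10^{-6})\,\EB\nu,\\
\EB T&\ge(\log_2e-3\cdot10^{-6})\,\EB\nu-C\sqrt{\EB\nu\;\EB\nu_-}.
\end{align*}
\end{theorem}

The allowance $3\cdot10^{-6}$ covers a periodic fluctuation that is present even for exactly uniform points, see (\ref{knuth}). For the design on which Bunea and Barbu compared bisection with grids, exits are rare if $M=o(n)$. We then obtain the cost of the whole path.

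\begin{corollary}\label{indep}
Let Assumptions 1 and 2 hold, with $M=o(n)$, $\log M/\log n\to1$ and $t_0=0$. Suppose that, under both $f_0$ and $f_1$, all but a bounded number of the variables are standard normal and independent of all other variables. Then for large $n$
\[
1.4426\,M\le\EB T\le1.4427\,M .
\]
\end{corollary}

\section{The cost of a grid search}

Let $t_0=s_0<s_1<\dots<s_G=t_1$ be a non-random grid. It may be chosen with full knowledge of $f_0$ and $f_1$. The number of changes that it fails to separate is
\[
\Delta=\sum_{i=1}^G\big(|A_{s_{i-1}}\triangle A_{s_i}|-1\big)_+ .
\]
On a path without exits, $\Delta$ is the number of model sizes that the grid misses.

\begin{theorem}\label{grid}
Under the hypotheses of Theorem \ref{cost} there is $c>0$ such that, for large $n$ and every grid,
\[
\EE\Delta\ge\frac{cM^2}{G+M}.
\]
\end{theorem}

For $M$ of order $n$, the second bisection method achieves $\Delta=0$ with $O(M)$ fits on average. A grid needs at least of order $M^2$ fits to keep $\EE\Delta$ bounded. The advantage of bisection therefore grows at least linearly with the number of variables.

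\section{Conclusions}

\noindent1. On the scale of their spacing, the knots of the logistic $\ell_1$ path are placed like independent uniform points. For a well conditioned fit this requires only a smooth covariate density.

\medskip
\noindent2. Bisection separates the knots at an average cost of at most about $\log_2e$ fits each, while a grid has quadratic cost.

\medskip
\noindent3. Our results do not cover discrete covariates or $M/n\to\infty$. The cost bounds are in expectation, and they count fits rather than arithmetic operations.

\section*{Appendix}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{\Alph{section}}

Constants $c,C$ depend only on the constants in the hypotheses and may change from line to line. We take $n$ large. A superscript denotes deletion of columns, so $\rho^j_t$ is the residual of (\ref{lasso}) without variable $j$. Products and squares of vectors are taken coordinatewise. The {\it margin} of variable $j$ is
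\[
m_j(t)=|b_j(t)|+t-|x_j'\rho_t|\ge0 .
\]
It equals $|b_j(t)|$ if $j$ is active, and the slack in the optimality condition otherwise. We begin with three auxiliary lemmas.

\begin{lemma}\label{stab}
Let $\bx$ be $K$-regular at $t$.
\begin{enumerate}
\item[(i)] $c\sqrt n\le\|\rho_t\|\le\sqrt N$ and $|S_t|\le1+Cn(1+t)^{-2}$.
\item[(ii)] Add to $\bx$ a matrix $E$ supported on a set $J$ of variables, possibly delete some of these variables, and replace $t$ by $s\ge0$. If
\[
e:=|S_t|^{1/2}|s-t|+\|b_J(t)\|+\sqrt n\|E\|\le c,
\]
then the new design is $2K$-regular at $s$. The vectors $b,\eta,\rho$, and each remaining score $x_j'\rho$ and margin, change by at most $Ce$.
\item[(iii)] If $m_j(t)\le c$, then $c\,m_j(t)\le\big||x_j'\rho^j_t|-t\big|\le Cm_j(t)$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.} We have $(D_t)_{ii}\le|\rho_{t,i}|\le1$ and ${\rm tr}\,D_t=Nx_0'D_tx_0\ge N/K$. Together with $\|\bx'\rho_t\|^2\le K^2N$ and $M\le K_0n$, this gives (i).

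The logarithm of $p(1-p)$ is $1$-Lipschitz in the linear predictor. So the new criterion, restricted to $S_t$, is $(2K)^{-1}$-strongly convex on a ball of constant radius around $b(t)$. Set the coordinates of $b(t)$ in $J$ to zero. A subgradient of the $\ell_1$ norm at $b(t)$ is still one at this point, so the restricted criterion has a subgradient of norm at most $Ce$ there. Its minimizer is therefore within $Ce$ of $b(t)$. At this minimizer the scores outside $S_t$ have modulus below $t-K^{-1}+Ce<s-(2K)^{-1}$, so it solves the full problem. This proves (ii).

If $b_j(t)=0$, then $\rho^j_t=\rho_t$ and (iii) is immediate. Otherwise $g=|x_j'\rho_t^j|-t$ is positive by uniqueness, and $g\le C|b_j(t)|$ by (ii). The full criterion has a subgradient of norm $g$ at the solution without $j$. Strong convexity gives $|b_j(t)|\le Cg$. $\blacksquare$

\medskip
In particular, on $\cR_t$ the solution, residual and margins are Lipschitz in $s$ for $|s-t|\le c/\sqrt n$, with constant $C(1+\sqrt n/(1+t))$. There $m_j$ vanishes at the knots of $j$.

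\begin{lemma}\label{dens}
Let $r\in\RR^N$ be a function of the columns other than $x_j$. Condition on these columns and on the component of $x_j$ orthogonal to $r$. If $\|r\|\ge c\sqrt n$, the conditional density $\pi$ of $x_j'r$ satisfies
\[
\pi\le C,\qquad \pi(u)\le Ce^{C(u-w)^2}\pi(w)^{3/4}\quad\text{for all }u,w .
\]
\end{lemma}

\noindent{\it Proof.} A unit change in $x_j'r$ moves $X_{ij}$ by $\sqrt Nr_i/\|r\|^2$. By Assumption 1, the second derivative of $\log\pi$ is bounded in modulus by $K_0N/\|r\|^2\le C$. Hence $\pi(u+v)+\pi(u-v)\ge2\pi(u)e^{-Cv^2}$, and integration over $v$ gives $\pi\le C$. Next write $u=\frac34w+\frac14\tilde w$. Then $\log\pi(u)\le\frac34\log\pi(w)+\frac14\log\pi(\tilde w)+C(u-w)^2$. $\blacksquare$

\medskip
The following construction is used several times. Fix $t>0$, put $a=\min(t,1)$, and let $W=(t-h,t)$ with $\sqrt nh\le ca$ for a small $c$. For a variable $j$ and a sign $\sigma$ write
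\[
z=\sigma x_j'\rho_t^j-t,\qquad x_j=x_j^\circ+\sigma z\,\rho^j_t/\|\rho^j_t\|^2 .
\]
Let $\bx^\circ$ be the design with $x_j$ replaced by $x_j^\circ$. Its residual at $t$ is $\rho^j_t$. Call $(j,\sigma)$ {\it admissible} if $\bx^\circ$ is $2K$-regular at $t$, and {\it idle} if in addition $-a\le z\le-a/2$.

For an admissible pair, Lemma \ref{dens} bounds the conditional density of $z$ on $[-1,1]$ by $Ca^{-3/4}\PP(\text{idle}\mid\bx^\circ)^{3/4}$. By H\"older's inequality, any functions $\phi_{j\sigma}(\bx^\circ)\in[0,1]$ therefore satisfy
\begin{equation}\label{key}
\sum_{j,\sigma}\PP(\text{admissible},\,|z|\le\phi_{j\sigma})\le Ca^{-3/4}n^{1/4}\Big(\EE\sum_{\text{idle}}\phi_{j\sigma}^{4/3}\Big)^{3/4}.
\end{equation}
For an idle pair and $s\in\overline W$ we have $|x_j'\rho^j_s|\le t-a/2+C\sqrt nh<s$. So $j$ is inactive and $\rho^j_s=\rho_s$ throughout $\overline W$. Thus all terms on the right of (\ref{key}) refer to the same fit. If an idle pair exists, then also $\|\bx\|\le3K$ and $t\le C\sqrt n$.

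\begin{lemma}\label{est}
For $t,u>0$ and $j\ne l$,
\begin{equation}\label{weg}
\PP(\cR_t,\,m_j(t)\le u)\le Cu,\qquad \PP(\cR_t,\,m_j(t)\vee m_l(t)\le u)\le Cu^2 .
\end{equation}
For $W$ as above and $\gamma>0$,
\begin{gather}
\sum_j\PP(\cR_t,\ j\text{ has a knot in }W)\le Ca^{-3/4}(1+t)^{-3/2}nh,\label{one}\\
\PP\big(\cR_t,\ \max_{\overline W}m_j>C(\min_{\overline W}m_j+\gamma h)\text{ for some }j\big)\le Ca^{-3/4}nh\,\gamma^{-1/2},\label{fast}\\
\PP(\cR_t,\ \text{two variables have knots in }W)\le Ca^{-3/4}(nh)^{6/5}.\label{two}
\end{gather}
\end{lemma}

\noindent{\it Proof.} We may take $u$ small. On the second event in (\ref{weg}), Lemma \ref{stab} shows that $r=\rho_t^{\{j,l\}}$ has norm at least $c\sqrt n$, and that $|x_j'r|$ and $|x_l'r|$ are within $Cu$ of $t$. Apply Lemma \ref{dens} to $x_j$ and then to $x_l$. The first bound is the same argument with one column.

Put $\omega_{j\sigma}=\sup_{s\in W}|\sigma(x_j^\circ)'\rho_s^j-s|$. This is a function of $\bx^\circ$, and it is at most $C\sqrt nh$ for admissible pairs. An idle pair has $|x_j'\rho_t|\ge t-1$ and $\|x_j-x_j^\circ\|\le C/\sqrt n$, so $\omega_{j\sigma}\le\int_W|x_j'\dot\rho_s|\,ds+Ch$. The bounds on $\|\bx\|$ and $\|\dot\rho_s\|$ now give
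\begin{equation}\label{idle}
\#\{\text{idle pairs}\}\le\frac{Cn}{(1+t)^2},\qquad\sum_{\text{idle}}\omega_{j\sigma}^2\le\frac{Cnh^2}{(1+t)^2}.
\end{equation}

Work on $\cR_t$. Let $c_1$ be a small constant, with $\sqrt nh/a$ small relative to $c_1$. If $m_j(t)>c_1a$, then $m_j$ stays within a factor two of $m_j(t)$ on $\overline W$. Otherwise let $\sigma$ be the sign of $x_j'\rho_t$. By Lemma \ref{stab} the pair is admissible, and for $s\in\overline W$
\[
|x_j'\rho^j_s|-s=\sigma(x_j^\circ)'\rho^j_s-s+z(1+O(h)).
\]
By Lemma \ref{stab}(iii), $m_j(s)$ is comparable to the modulus of this quantity. If $|z|>4\omega_{j\sigma}$, then $m_j$ is comparable to $|z|$ on $\overline W$, and $j$ has no knot there. If not, then $m_j\le C\omega_{j\sigma}$ on $\overline W$.

So (\ref{one}) follows from (\ref{key}) with $\phi=4\omega$, because (\ref{idle}) gives $\sum_{\rm idle}\omega^{4/3}\le Cn(1+t)^{-2}h^{4/3}$. Likewise (\ref{fast}) follows with $\phi=4\omega1\{\omega>\gamma h\}$, for which $\sum_{\rm idle}\phi^{4/3}\le Cnh^2(\gamma h)^{-2/3}$. By (\ref{fast}) and (\ref{weg}), the probability in (\ref{two}) is at most $Ca^{-3/4}nh\gamma^{-1/2}+C(nh\gamma)^2$. Take $\gamma=(nh)^{-2/5}$. $\blacksquare$

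\bigskip
\noindent{\bf Proof of Lemma \ref{condH}.} For unit $u$ we have $\EE\exp(N\|\bx u\|^2/K_0^2)\le2^N$. A union bound over a $1/2$-net gives $\|\bx\|\le C$ with probability $1-e^{-cn}$.

Put $\tilde X_i=(1-2y_i)\bar X_i$, and call $u$ sparse if it has at most $\kappa n$ non-zero slope coordinates. Half-spaces with a sparse normal cut out at most $s_n=\exp(C\kappa\log(1/\kappa)n)$ subsets of $n$ points. By the Vapnik--Chervonenkis inequality, their empirical frequencies are all within $v$ of their probabilities, except with probability $8s_ne^{-nv^2/32}$ (Devroye, Gy\"orfi and Lugosi, 1996, Theorem 12.5). Apply this to both samples, with $\kappa$ small. With probability $1-e^{-cn}$,
\begin{equation}\label{overlap}
\#\{i:u'\tilde X_i\ge K_0^{-1}\}\ge n/(2K_0)\quad\text{for all sparse unit }u.
\end{equation}
The loss at $\theta=(\delta,\beta)$ is at least $\sum_i(\theta'\tilde X_i)_+$, and hence at least $cn\|\theta\|$ for sparse $\theta$. In case (a) this gives a minimizer at $t=0$. The minimum in (\ref{lasso}) is at most $N\log2$.

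In cases (a) and (c), $|S_t|\le1+\kappa n$ for all $t\ge t_0$. In (c) this follows from $\|\bx'\rho_t\|^2\le Cn$. Hence the solution has $\|\theta\|\le C$ and $\|\eta_t\|^2\le Cn$. For any $\gamma>0$, all but $\gamma n$ diagonal entries of $D_t$ then exceed a constant $c_\gamma>0$. Take $\gamma=1/(4K_0)$ and use (\ref{overlap}) to bound the Hessian from below.

In case (b), $\sum_j|\beta_j|\le C\sqrt n$. The slopes other than the $\lfloor\kappa n\rfloor$ largest therefore have Euclidean norm at most $C$. Dropping them changes the loss by at most $Cn$, so again $\|\theta\|\le C$. Choose $\gamma<1$ with $M+1\le(2-2\gamma)n$. It suffices to show that $\|\bx u\|$ stays above a constant, for all unit $u$, after any $\gamma n$ rows are removed.

If the slope part of $u$ has small norm, this follows from the intercept column and $\|\bx\|\le C$. Otherwise each $u'\bar X_i$ has a bounded density, by the argument of Lemma \ref{dens}. For fixed $u$ and rows, the norm is then below $Cv$ with probability at most $(Cv)^{(2-\gamma)n}$. A union bound over the rows and a $v$-net gives total probability at most $C^nv^{\gamma n}$. This is exponentially small for a small constant $v$. $\blacksquare$

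\bigskip
\noindent{\bf Proof of Theorem \ref{local}.} Put $L=n^\epsilon$. We write $\tO(u)$ for a quantity of norm at most $CL^du$, where $d$ is an absolute constant. Only finitely many $d$ occur, and $\epsilon$ is chosen small in terms of them. Define
\begin{gather*}
\cN=\{j\ge1:m_j(t)\le L^{17}/n\},\qquad F=\{0\}\cup(A_t\setminus\cN),\\
V_F=D_t-D_t\bx_F(\bx_F'D_t\bx_F)^{-1}\bx_F'D_t,\qquad q=\frac{(1-2p_t)(\eta_t-\eta_{t-h})^2}{nh^2}.
\end{gather*}
The matrix $V_F$ governs the interaction between variables in $\cN$, and $q$ governs the curvature of the path. On $\cR_t$ both have bounded norm. Call the design {\it typical} if $\cR_t$ holds and:
\begin{enumerate}
\item[(T1)] $\max_{\overline W}m_j\le C(\min_{\overline W}m_j+L^7/n)$ for all $j$;
\item[(T2)] $|B|\le L^8$, and at most $L^{19}$ variables have $m_j(t)\le2L^{18}/n$;
\item[(T3)] all margins at $t$ and at $t-h$ are at least $1/(nL)$;
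\item[(T4)] $|\partial_j\log f_{y_i}(X_i)|\le L$ for all $i,j$;
\item[(T5)] $|x_j'V_Fq|\le Cn^{-1/4}$ for $j\in\cN$, and $|x_j'V_Fx_l|\le Cn^{-1/4}$ for distinct $j,l\in\cN$.
\end{enumerate}
By (T1), on $\overline W$ we have $m_j\le CL^7/n$ for $j\in B$, $m_j\le CL^{17}/n$ for $j\in\cN$, and $m_j\ge cL^{17}/n$ for $j\notin\cN$. We establish three facts.

\medskip
\noindent{\it Fact 1. The probability that $\cR_t$ holds and the design is not typical is at most $C/L$.}

\medskip
\noindent{\it Proof of Fact 1.} For (T1) use (\ref{fast}) with $\gamma=L^6$. For (T2) and (T3) use (\ref{weg}) and Markov's inequality, noting that the design is $2K$-regular at $t-h$. For (T4), Assumption 1 gives $f_y(x+ve_j)\ge f_y(x)\exp(v\partial_j\log f_y(x)-K_0v^2/2)$. Integration shows that $\partial_j\log f_y(X)$ is sub-Gaussian, and a union bound applies.

For (T5), let $\cN_+=\{l:m_l(t)\le L^{18}/n\}$ and $F_-=\{0\}\cup(A_t\setminus\cN_+)$, and put
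\[
\cU={\rm span}\{V_{F_-}u:\ u=q\text{ or }u=x_l,\ l\in\cN_+\}.
\]
If $F_-\subseteq H\subseteq F_-\cup\cN_+$, then $V_Hu\in\cU$ for each of these $u$. Indeed, let $u-\bx_Hw$ be the $D_t$-orthogonal residual of $u$ on $\bx_H$. Then $V_Hu=V_{F_-}(u-\bx_Hw)$, and $V_{F_-}\bx_{F_-}=0$.

Let $\cU^j$ be the same space for the design without $j$. Call $(j,\sigma)$ {\it linked} if $\dim\cU^j\le L^{19}+1$ and the projection of $x_j^\circ$ on $\cU^j$ has norm above $n^{-1/4}$. This depends only on $\bx^\circ$. For idle pairs, $\cU^j=\cU$ and $\|x_j-x_j^\circ\|\le C/\sqrt n$. The squared norms of the projections of all columns on $\cU$ sum to at most $\|\bx\|^2\dim\cU$. So only $\tO(n^{1/2})$ pairs are both idle and linked.

Apply (\ref{key}) with $\phi=CL^{17}n^{-1}1\{\text{linked}\}$. The probability that $\cR_t$ holds and some $j\in\cN$ is linked, with $\sigma$ the sign of its score, is $\tO(n^{1/4}\cdot n^{-1}\cdot n^{3/8})=\tO(n^{-3/8})$.

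Suppose that this does not happen and that (T1) and (T2) hold. Deleting $j\in\cN$ changes the coefficients, scores and fitted vectors on $\overline W$ by at most $CL^{17}/n$. Hence
\[
\cN\setminus\{j\}\subseteq\cN_+^j,\qquad|\cN_+^j|\le L^{19},\qquad F_-^j\subseteq F\subseteq F_-^j\cup\cN_+^j .
\]
For the fixed set $F$, the deletion changes $V_F$ by $\tO(n^{-1})$ and $q$ by $\tO(n^{-1/2})$. So the bounded vectors $V_Fq$ and $V_Fx_l$, $l\in\cN\setminus\{j\}$, lie within $\tO(n^{-1/2})$ of $\cU^j$. As $j$ is not linked, (T5) follows. $\square$

\medskip
Now fix a typical design. Let $\sigma_j$ be the sign of $x_j'\rho_t$. To simplify notation, change the signs of columns so that $\sigma_j=1$ for $j\in A_t\cup\cN$. Put $r=\rho_t^B$, so that $\|r-\rho_t\|\le CL^{11}/n$. For $z\in Q=[-L^{12}/n,L^{12}/n]^B$, let $\bx(z)$ have columns
\[
x_j(z)=x_j+z_j\,r/\|r\|^2,\qquad\text{where }z_j=0\text{ for }j\notin B .
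\]

\noindent{\it Fact 2. For the design $\bx(z)$, no variable outside $\cN$ has a knot in $W$. There is a map $\zeta:\overline W\times Q\to\RR^{\cN}$ such that $j\in\cN$ is active at $s$ if and only if $\zeta_j(s,z)>0$, and $|\zeta_j|$ is comparable to its margin. For some vector $v=\tO(1)$, the map $\zeta(s,z)-sv-z$ is $n^{-1/5}$-Lipschitz.}

\medskip
\noindent{\it Proof of Fact 2.} By Lemma \ref{stab}, passing from $\bx$ to $\bx(z)$ changes the coefficients and scores at any $s\in\overline W$ by at most $CL^{16}/n$. So variables outside $\cN$ keep their status and sign. Variables in $\cN$ have positive scores, and their coefficients form a non-negative vector $w=\tO(1/n)$.

For $e\in\RR^N$, minimize $\ell(\bx_Fb_F+e)+s\sum_{j\in F\setminus\{0\}}b_j$ over $b_F$. Let $\eta(s,e)$ and $R(s,e)$ be the resulting fitted vector and residual. The derivatives of $\nabla\ell$ are diagonal with bounded entries, so they are bounded multilinear maps in Euclidean norm. The Hessian in $b_F$ is bounded below near $b_F(t)$, and $|F|\le Cn$. By the implicit function theorem, $\eta$ and $R$ have derivatives of orders one to three bounded by $C$, as functions of $(\sqrt n(s-t),e)$ in a ball of constant radius. Hence, for $s\in\overline W$ and $e=\tO(1/n)$,
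\begin{align*}
\partial_eR(s,e)&=-V_F+\tO(n^{-1/2}),\\
\partial_sR(s,e)&=\partial_sR(t,0)+(s-t)\partial_s^2R(t,0)+\tO(n^{-1/2}).
\end{align*}
Differentiating $R=y-p$ twice gives $\partial_s^2R=-D\{\partial_s^2\eta+(1-2p)(\partial_s\eta)^2\}$. Here $\partial_s^2\eta$ lies in the span of $\bx_F$, and $\bx_F'\partial_s^2R=0$ because $\bx_F'R$ is linear in $s$. So the expression in braces is the $D$-orthogonal residual of $(1-2p)(\partial_s\eta)^2$ on $\bx_F$. Also $\partial_s\eta(t,0)=(\eta_t-\eta_{t-h})/h+\tO(1)$, and this vector has norm at most $C\sqrt n$. Therefore
\[
\partial_s^2R(t,0)=-nV_Fq+\tO(\sqrt n).
\]

For $j\in\cN$ define
\[
\psi_j(s,z,w)=x_j(z)'R\big(s,\bx_{\cN}(z)w\big)-s,\quad d_j=x_j'V_Fx_j,\quad v_j=x_j'\partial_sR(t,0)-1 .
\]
Since $F\cup\cN\subseteq S_t$, we have $c\le d_j\le C$. Use the expansions above, (T5), $x_j(z)-x_j=\tO(n^{-3/2})$, and $r'R/\|r\|^2=1+\tO(1/n)$. Up to errors $\tO(n^{-1/4})$, they give
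\[
\partial_s\psi_j=v_j,\qquad\partial_{z_l}\psi_j=1\{j=l\},\qquad\partial_{w_l}\psi_j=-d_j1\{j=l\}.
\]
So the vector $(\psi_j+d_jw_j-sv_j-z_j)_{j\in\cN}$ is $\tO(n^{-1/4})$-Lipschitz in $(s,z,w)$ on the region considered.

At the solution, $w_j\ge0$, $\psi_j\le0$ and $w_j\psi_j=0$, and the margin is $w_j-\psi_j$. Define $\zeta_j=\psi_j+d_jw_j$ there, so that $w_j=(\zeta_j)_+/d_j$. If $\zeta$ and $\tilde\zeta$ are the values at $(s,z)$ and $(\tilde s,\tilde z)$, then
\[
\|\zeta-\tilde\zeta-(s-\tilde s)v-(z-\tilde z)\|\le\tO(n^{-1/4})\big(|s-\tilde s|+\|z-\tilde z\|+\|\zeta-\tilde\zeta\|\big).
\]
Taking the points $(t,0)$ and $(t-h,0)$, where $\zeta=\tO(1/n)$, shows that $v=\tO(1)$. The last term on the right can then be absorbed, which proves the Lipschitz bound. $\square$

\medskip
\noindent{\it Fact 3. For $z\in Q$, variables outside $B$ have no knot in $W$. Each $j\in B$ has at most one, and its type does not depend on $z$. Let $\Pi$ be the set of $z\in Q$ for which all $j\in B$ have one. Then $\Pi\subseteq[-CL^7/n,CL^7/n]^B$, and the knots map $\Pi$ bijectively onto $W^B$. The inverse map is Lipschitz, with Jacobian $(1+\tO(n^{-1/5}))\prod_{j\in B}|v_j|$ almost everywhere.}

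\medskip
\noindent{\it Proof of Fact 3.} For $j\in\cN\setminus B$, the values $\zeta_j(t,0)$ and $\zeta_j(t-h,0)$ have the same sign. By (T3) they have modulus at least $c/(nL)$. On $\overline W\times Q$, $\zeta_j$ differs from their linear interpolation by $\tO(n^{-6/5})$, so it never vanishes.

For $j\in B$, let $s_j^0$ be a knot at $z=0$, and write
\[
\zeta_j(s,z)=v_j(s-s_j^0)+z_j+\xi_j(s,z).
\]
Here $\xi_j$ is $n^{-1/5}$-Lipschitz and $\xi_j(s_j^0,0)=0$. By (T3) and (T1), $|v_j|\ge cL^{-2}$ and $|v_j|h\le CL^7/n$. So $\zeta_j$ is strictly monotone in $s$, in the direction given by the sign of $v_j$.

The knots are at given positions $(s_j)\in W^B$ exactly when
\[
z_j=-v_j(s_j-s_j^0)-\xi_j(s_j,z),\qquad j\in B .
\]
The right side is a contraction of $Q$ with values in $[-CL^7/n,CL^7/n]^B$, so it has a unique fixed point. This point is a Lipschitz function of $(s_j)$, with derivative $-{\rm diag}(v_j)+\tO(n^{-1/5})$ almost everywhere. Since $|B|\le L^8$ and $|v_j|\ge cL^{-2}$, the formula for the Jacobian follows. $\square$

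\medskip
We can now define $E_W$. Call $(B,\sigma_B)$ the {\it label} of a design, and call $\{\bx(z):z\in\Pi\}$ the {\it patch} of a typical design $\bx$. The patch contains $\bx$, and the label is constant on it. So patches with different labels are disjoint.

For fixed $B$, the vector $r=\rho^B_t$ depends only on the columns outside $B$. The affine spaces $\{\bx(z):z\in\RR^B\}$ therefore partition the set of designs into fibres. The conditional density of $z$ on a fibre is proportional to the density of the design.

A fibre contains at most one patch with a given label. Indeed, every point of such a patch has $|\sigma_jx_j'r-t|\le CL^{11}/n$ for $j\in B$. Of two such patches, each thus lies in the cube $Q$ of the other, and they coincide by Fact 3.

Let $E_W$ be the union of these patches, over all labels and over the fibres in which the typical designs with that label have positive measure. By Fubini's theorem, $E_W$ is measurable and contains almost all typical designs. Fact 1 gives the probability bound, and Fact 3 gives (i).

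Finally, passing from $\bx$ to $\bx(z)$ changes $\tO(n)$ entries $X_{ij}$, each by $\tO(n^{-3/2})$. By (T4) and Assumption 1, the density of the design is constant on a patch up to a factor $1+\tO(n^{-1/2})$. By Fact 3 and a change of variables, the knots have density $(1+\tO(n^{-1/5}))h^{-|B|}$, given $E_W$, the label and the fibre. The types are determined by this conditioning. Averaging gives (ii). $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{cost}.}

\medskip
\noindent{\it The number of knots.} By (\ref{weg}), at any fixed $t\ge t_0$ all margins are positive almost surely on $\cR$. For $t=0$, let $t\downarrow0$ and use the Lipschitz bound on $m_j$. In particular $|A_0|=M$ if $t_0=0$, and we may ignore knots at the endpoints of cells. Summing (\ref{one}) over ever finer partitions and using Fatou's lemma gives, for any interval $I\subseteq(t_0,\infty)$,
\begin{equation}\label{mean}
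\EB\#\{\text{knots in }I\}\le Cn\int_I\min(t^{-3/4},t^{-3/2})\,dt .
\end{equation}
Thus $\EB\nu\le Cn$.

If $t_0>0$, let $\pi_j=\PP(|x_j'\rho^j_{t_0}|>t_0)$. On $\cR$ this event says that $j\in A_{t_0}$, and if it fails then $\|\rho^j_{t_0}\|\ge c\sqrt n$. Compare the intervals $[-t_0,t_0]$ and $(t_0,t_0+1)$ by Lemma \ref{dens}. This gives $\PP(\cR)\le\pi_j+C\pi_j^{3/4}$, so $\pi_j\ge c$. For every $t_0\ge0$ we therefore have
\begin{equation}\label{low}
\EB\nu\ge\EB|A_{t_0}|\ge cM .
\end{equation}

\noindent{\it Reduction to good windows.} Call a cell {\it crowded} if it contains knots of two different variables. Both methods split only crowded cells. Put $\Lambda=(n/M)\log n=n^{o(1)}$. The {\it windows} are the cells inside $[\Lambda^{-8},\Lambda^8]$ whose length $h$ lies in $[\Lambda^{10}/n,2\Lambda^{10}/n)$. There are at most $n\Lambda^{-2}=o(M)$ of them. A window $W$ is {\it good} if $E_W$ occurs, and {\it bad} otherwise. Every crowded cell that is not inside a good window belongs to one of four groups, which we bound under $\EB$.

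\begin{enumerate}
\item[1.] {\it Cells of length $d\le n^{-5}$.} If such a cell is crowded, two margins at its right endpoint are at most $C\sqrt nd$. By (\ref{weg}) this has probability at most $Cn^3d^2$. There are at most $n/d$ cells of length $d$, so the total is $O(1/n)$. Only $O(\log n)$ generations of cells remain.
\item[2.] {\it Longer cells disjoint from all windows.} By (\ref{mean}), $O(n\Lambda^{-2})$ knots lie outside the windows. They account for $O(n\Lambda^{-2}\log n)=o(M)$ cells.
\item[3.] {\it Cells strictly containing a window.} Their number is at most the number of windows plus $O(\log n)$.
\item[4.] {\it Cells inside bad windows.} By Theorem \ref{local}, those of length at least $n^{-1-\epsilon/2}$ contribute $O(\Lambda^8n^{1+\epsilon/2}n^{-\epsilon})$. By (\ref{two}), the shorter lengths $d$ contribute $C\sum_d\Lambda^{14}d^{-1}(nd)^{6/5}=O(\Lambda^{14}n^{1-\epsilon/10})$.
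\end{enumerate}
The total is $o(M)$. A window containing knots of $k$ variables contains at least $k-1$ crowded cells. Hence also
\begin{equation}\label{stray}
\EB\#\{j:\ j\text{ has a knot above $t_0$ outside the good windows}\}=o(M).
\end{equation}

\noindent{\it The upper bound.} Let $\tau(k)$ be the expected number of dyadic subintervals of $[0,1]$ that contain at least two of $k$ independent uniform points. This is the mean size of a binary trie. With $\chi_m=2\pi m/\log2$, it is known (Knuth, 1998, Sections 5.2.2 and 6.3) that
\begin{equation}\label{knuth}
\tau(k)=k\log_2e\,\Big(1+\sum_{m\ne0}\frac{\Gamma(1+i\chi_m)}{1-i\chi_m}k^{-i\chi_m}\Big)+O(1).
\end{equation}
Since $|\Gamma(1+i\chi)|^2=\pi\chi/\sinh(\pi\chi)$, it follows that $|\tau(k)-k\log_2e|\le2\cdot10^{-6}k+C$.

Let $\nu_g$ and $T_g$ be the numbers of knots and of crowded cells inside good windows. By Theorem \ref{local},
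\begin{equation}\label{good}
|\EE T_g-\log_2e\;\EE\nu_g|\le(2\cdot10^{-6}+o(1))\,\EE\nu_g+o(M).
\end{equation}
We always have $\nu_g\le n^{1.1}$, so $\EE\nu_g-\EB\nu_g\le n^{0.1}$. Now $\nu_g\le\nu$, (\ref{low}) and the reduction give the upper bound. In particular both methods terminate. At termination neighbouring fits differ in size by at most one, so every size from $0$ to $|A_{t_0}|$ occurs.

\medskip
\noindent{\it The lower bound.} Share each crowded cell of a good window equally among its knots. Let $c_x$ be the total received by knot $x$, so that $T_g=\sum_xc_x$. For $k$ independent uniform points, generation $i$ gives a specified point the amount $1\{Y\ge1\}/(1+Y)$, where $Y$ is binomial with mean $\mu=(k-1)2^{-i}$. Its $L^2$ norm is at most $C\min(\mu^{1/2},\mu^{-1})$, and these bounds have a bounded sum over $i$. By Theorem \ref{local}, $\EE\sum_xc_x^2\le C\EE\nu_g\le C\EB\nu$.

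A crowded cell that the {\bf GBM} does not split lies in one of its terminal cells, which then contains at least two knots. In such a terminal cell the entries exceed the exits by at most one, so at least a third of its knots are exits. These terminal cells are disjoint and thus contain at most $3\nu_-$ knots in all. Discard the shares of these knots, and discard all shares outside $\cR$. The Cauchy--Schwarz inequality gives
\[
\EB T\ge\EE T_g-C\big\{(3\EB\nu_-+n^{0.1})\,\EB\nu\big\}^{1/2}.
\]
Each variable has at most one more entry than it has exits. So (\ref{stray}) gives $\EB\nu\le\EE\nu_g+2\EB\nu_-+o(M)$. Combine these inequalities with (\ref{good}), (\ref{low}) and $\nu_-\le\nu$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Corollary \ref{indep}.} Condition H holds by Lemma \ref{condH}(a). On $\cR$ we have $M\le\nu\le M+2\nu_-$, so it suffices to show that $\EB\nu_-=o(M)$.

Let $j$ be one of the independent normal variables, and use the notation preceding (\ref{key}), with $h$ small. Suppose that $\cR_t$ holds and that $j$ is active at $t$ and has a knot in $W$. Then for one sign $\sigma$ the pair is admissible and
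\[
0<z\le2\int_W\big(\sigma(x_j^\circ)'\dot\rho^j_s-1\big)_+ds\le\int_W\big((x_j^\circ)'\dot\rho_s^j\big)^2ds .
\]
Moreover $\|\rho^j_t\|\ge c\sqrt n$ and $\|\dot\rho^j_s\|\le C\sqrt M$ on $W$. Condition on other columns for which these two bounds hold. Then $z$ and $x_j^\circ$ are independent, and the density of $z$ is at most $Ce^{-t^2/2}$ on $(0,\infty)$. The vector $x_j^\circ$ is Gaussian, with mean of norm $t/\|\rho_t^j\|$ and covariance at most $I/N$. The event therefore has probability at most $Ch(1+t^2)e^{-t^2/2}M/n$. Summing over fine partitions, these variables have $O(M^2/n)$ exits under $\EB$.

Any other variable has a knot in $W$, on $\cR_t$, with probability at most $Ch\sqrt n/(1+t)$. This follows from (\ref{weg}) and the Lipschitz bound on its margin. There are no knots above $K\sqrt N$, so these variables contribute $O(\sqrt n\log n)$. Both contributions are $o(M)$. $\blacksquare$

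\bigskip
\noindent{\bf Proof of Theorem \ref{grid}.} Use the windows from the proof of Theorem \ref{cost}. For a grid interval $J$, put $\mu_J=k|J|/h$ if $J$ lies in a good window with $k\ge2$ knots, and $\mu_J=0$ otherwise. Let $U=\sum_J\EE\mu_J$.

In a good window the knots belong to different variables. If $J$ lies in such a window and contains $Y$ knots, it contributes $(Y-1)_+$ to $\Delta$. For $Y$ binomial with parameters $k\ge2$ and $p$, and $\mu=kp$,
\[
\EE(Y-1)_+=p\sum_{i=0}^{k-1}\{1-(1-p)^i\}\ge p\sum_{i=0}^{k-1}\frac{ip}{1+\mu}\ge\frac{\mu^2}{4(1+\mu)}.
\]
Theorem \ref{local}(ii) and the Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
\EE\Delta\ge\frac18\sum_J\EE\frac{\mu_J^2}{1+\mu_J}\ge\frac{U^2}{8(G+U)}.
\end{equation}

On $\cR$, each variable in $A_{t_0}$ changes status across some grid interval. Only $o(M)$ grid intervals have an endpoint of a window in their interior, and they account for at most $\Delta+o(M)$ variables. The other grid intervals lie in a window or avoid all windows. By (\ref{stray}), those not in a good window with at least two knots account for $o(M)$ variables under $\EB$. The remaining ones contain at most $2U$ knots in expectation. By (\ref{low}),
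\[
cM\le\EE\Delta+2U+o(M).
\]
So at least one of $\EE\Delta$ and $U$ exceeds a constant multiple of $M$. In the first case the theorem is immediate, and in the second it follows from (\ref{cs}). $\blacksquare$

\begin{thebibliography}{99}

\bibitem{ad} {\s\c Aza\"is, J.-M.} and {\sc De Castro, Y.} (2022) Multiple testing and variable selection along the path of the least angle regression. {\em Information and Inference}, {\bf 11}, 1329--1388.

\bibitem{bm} {\sc Bayati, M.} and {\sc Montanari, A.} (2012) The LASSO risk for Gaussian matrices. {\em IEEE Trans. Inform. Theory}, {\bf 58}, 1997--2017.

\bibitem{bb} {\sc Bunea, F.} and {\sc Barbu, A.} (2009) Dimension reduction and variable selection in case control studies via regularized likelihood optimization. arXiv:0905.2171.

\bibitem{dgl} {\sc Devroye, L., Gy\"orfi, L.} and {\sc Lugosi, G.} (1996) {\em A Probabilistic Theory of Pattern Recognition}. Springer.

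\bibitem{ek} {\sc El Karoui, N., Bean, D., Bickel, P. J., Lim, C.} and {\sc Yu, B.} (2013) On robust regression with high-dimensional predictors. {\em Proc. Natl. Acad. Sci. USA}, {\bf 110}, 14557--14562.

\bibitem{kn} {\sc Knuth, D. E.} (1998) {\em The Art of Computer Programming, Vol. 3: Sorting and Searching}, 2nd ed. Addison-Wesley.

\bibitem{ls} {\sc Li, Y.} and {\sc Singer, Y.} (2018) The well-tempered Lasso. {\em Proc. 35th International Conference on Machine Learning}.

\bibitem{lt} {\sc Lockhart, R., Taylor, J., Tibshirani, R. J.} and {\sc Tibshirani, R.} (2014) A significance test for the lasso. {\em Ann. Statist.}, {\bf 42}, 413--468.

\bibitem{my} {\sc Mairal, J.} and {\sc Yu, B.} (2012) Complexity analysis of the Lasso regularization path. {\em Proc. 29th International Conference on Machine Learning}. arXiv:1205.0079.

\bibitem{mi} {\sc Minami, N.} (1996) Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. {\em Comm. Math. Phys.}, {\bf 177}, 709--725.

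\bibitem{nd} {\sc Ndiaye, E., Le, T., Fercoq, O., Salmon, J.} and {\sc Takeuchi, I.} (2019) Safe grid search with optimal complexity. {\em Proc. 36th International Conference on Machine Learning}. arXiv:1810.05471.

\bibitem{ph} {\sc Park, M. Y.} and {\sc Hastie, T.} (2007) $L_1$-regularization path algorithm for generalized linear models. {\em J. Roy. Statist. Soc. B}, {\bf 69}, 659--677.

\bibitem{pp} {\sc Prentice, R. L.} and {\sc Pyke, R.} (1979) Logistic disease incidence models and case-control studies. {\em Biometrika}, {\bf 66}, 403--411.

\bibitem{we} {\sc Wegner, F.} (1981) Bounds on the density of states in disordered systems. {\em Z. Phys. B}, {\bf 44}, 9--15.

\end{thebibliography}
\end{document}
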